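\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Err}{\mathsf{Err}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Truthful Least-Squares Regression\\ with Many Points per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider least-squares regression with $k$ parameters when the data are divided among strategic agents. Each agent holds any number of points, wants the common model to fit her own points, and may misreport their labels. Payments are not allowed. We give a mechanism that is truthful in expectation and whose expected squared loss is at most $k+1$ times the optimum. No smaller ratio is possible. The ratio $k+1$ was previously attained when each agent holds a single point; for general data sets and $k\ge2$, to our knowledge no finite ratio was known. Our starting point is the \emph{weighted average over subsets} used by Dan et al.\ \cite{dan} to analyze $\ell_p$ column subset selection.

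We also extend their determinant weights from points to agents. This gives a mechanism that is truthful for every outcome of its coins and approximates the $\ell_p$ norm of the agents' Euclidean errors within a factor $k+1$, for all $1\le p\le\infty$. For $p=\infty$ it is deterministic, and optimal among deterministic mechanisms.
\end{abstract}

\section{Introduction}

Regression models are often fitted to data pooled from several owners, such as the stores of a retail chain or the hospitals of a region. An owner who must use the resulting model has a reason to distort her data so that the model serves her better. We study this problem in the model of Dekel, Fischer and Procaccia \cite{dfp}. There are $n$ agents. Agent $i$ has a public feature matrix $X_i\in\R^{m_i\times k}$ and a private label vector $y_i\in\R^{m_i}$, and her loss from a model $\beta\in\R^k$ is $L_i(\beta)=\|X_i\beta-y_i\|_2^2$. The learner would like to attain
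\begin{equation}\label{eq:opt}
\OPT=\min_{\beta\in\R^k}L(\beta),\qquad L(\beta)=\sum_{i=1}^nL_i(\beta).
\end{equation}
A \emph{mechanism} receives reported labels $z_1,\dots,z_n$ and outputs one, possibly random, model $\widehat\beta$. It is \emph{truthful in expectation} if the report $z_i=y_i$ minimizes $\E L_i(\widehat\beta)$ for every $i$, every $y_i$ and all reports of the others. A deterministic mechanism with this property is \emph{strategyproof}, and a lottery over strategyproof mechanisms that does not depend on the reports is \emph{universally strategyproof}. A mechanism has approximation ratio $\alpha$ if truthful reports always give $\E L(\widehat\beta)\le\alpha\cdot\OPT$.

The obvious mechanisms fail. Solving \eqref{eq:opt} on the reports invites each agent to exaggerate her residuals. Letting one agent choose the model is strategyproof, but has no finite ratio even if the agent is drawn at random. For example, take $X_1=\mathrm{diag}(1,\delta)$, $y_1=(0,\delta)$, $X_2=\mathrm{diag}(\delta,1)$ and $y_2=(\delta,0)$. Then $\OPT\le2\delta^2$, while either agent's favorite model has total loss at least $1$.

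The case of one point per agent is now well understood. Least absolute deviations is strategyproof there \cite{dfp}, also with weights \cite{cpps}. Chen et al.\ \cite{cpps} placed the best deterministic ratio between $2$ and $n$. Huang et al.\ \cite{huang} recently closed this gap: weighting the absolute deviations by square roots of leverage scores gives ratio $k+1$, and no universally strategyproof mechanism does better.

Much less is known when agents hold several points. Dekel et al.\ \cite{dfp} showed that payments solve the problem. Without payments, they obtained a $3$-approximation under the absolute loss for two classes with $k=1$, namely constant functions and homogeneous linear functions of one variable. For $k\ge2$ they conjectured a dictatorship theorem under that loss. The later regression results of Balkanski and Zhu \cite{bz} concern the same one-parameter classes.

This leaves a basic question about least squares: if the data are divided arbitrarily, does any truthful mechanism have a ratio bounded in terms of $k$, and what is the best ratio? In this paper we show that, for truthfulness in expectation, the answer is exactly $k+1$. Our results use the squared loss and do not address the conjecture on the absolute loss.

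\subsection{Our Results}

Let $\OPT_i=\min_\beta L_i(\beta)$ be the loss that agent $i$ would have with a model of her own. Our main theorem places no restriction on the number of agents, their sample sizes, or their features.

\begin{theorem}[Upper bound]\label{thm:upper}
Algorithm \ref{alg:main} is truthful in expectation and satisfies
\[
\E L(\widehat\beta)\le\OPT+k\Big(\OPT-\sum_{i=1}^n\OPT_i\Big)\le(k+1)\,\OPT.
\]
Each run uses the reports of at most $k(k+1)/2$ agents.
\end{theorem}

Thus truthfulness costs at most $k$ times what the agents already lose by sharing a model. The constant cannot be improved.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $k\ge1$ there are features for $k+1$ agents on which every mechanism that is truthful in expectation has approximation ratio at least $k+1$.
\end{theorem}

The instance in Theorem \ref{thm:lower} has one point per agent, where the constant $k+1$ is due to \cite{huang}. We include a proof for the notion of truthfulness used here, and do not claim the bound as new.

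Algorithm \ref{alg:main} adds noise to the model and relies on the agents minimizing expected loss. Our second mechanism needs neither, and it handles other objectives as well. For $1\le p\le\infty$ define
\[
\Err_p(\beta)=\big\|\big(\|X_i\beta-y_i\|_2\big)_{i\in[n]}\big\|_p .
\]
So $\Err_2^2=L$, and $\Err_\infty$ is the error of the worst-off agent.

\begin{theorem}[Informal statement of Theorems \ref{thm:committee} and \ref{thm:det}]\label{thm:informal}
For every $p$ there is a universally strategyproof $(k+1)$-approximation for $\Err_p$ that uses the reports of at most $k$ agents. For $p=\infty$ it is deterministic, and no deterministic strategyproof mechanism has a better guarantee.
\end{theorem}

For the total squared loss, Theorem \ref{thm:informal} gives ratio $(k+1)^2$. We do not know where between $k+1$ and $(k+1)^2$ the best universally strategyproof ratio lies.

\begin{algorithm}[t]
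\caption{A truthful $(k+1)$-approximation to problem \eqref{eq:opt}.}
\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Features $X_1,\dots,X_n$ and reports $z_1,\dots,z_n$.
\STATE Draw $(W_1,\dots,W_n,C)$ from the distribution of Lemma \ref{lem:average}, which depends only on the features.
\STATE Let $\bar\beta$ minimize $\sum_i(z_i-X_i\beta)^TW_i(z_i-X_i\beta)$, and let $\Phi$ be the minimum value.
\RETURN a Gaussian vector $\widehat\beta$ with mean $\bar\beta$ and covariance $\Phi\cdot C$.
\end{algorithmic}
\end{algorithm}

\subsection{Our Techniques}

We first explain how column subset selection is related to truthfulness, and why the relation breaks when an agent holds two points.

\medskip
\noindent\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $\mathbf e_i$ for the standard basis vectors. Let $A_i=X_i^TX_i$. Directions in the kernel of $\sum_iA_i$ affect no loss, and removing them only lowers $k$. After a change of basis we may therefore assume that $\sum_iA_i=I$. If $\beta^*$ solves \eqref{eq:opt}, then
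\begin{equation}\label{eq:pyth}
L(\beta)=\OPT+\|\beta-\beta^*\|^2 .
\end{equation}

\medskip
\noindent\textbf{Analysis in Previous Work:} Dan et al.\ \cite{dan} bound the error of the best $k$ columns of a matrix by averaging over all subsets $J$, with weights proportional to the $p$-th power of a determinant. The case $p=2$ is volume sampling \cite{drvw}. In the language of regression, their argument says the following. Draw $k$ points with probability proportional to $|\det X_J|^p$ and interpolate them. Then the expected $\ell_p$ error is within a factor $(k+1)^{\max(1/p,1-1/p)}$ of the optimum; see \cite{dw} for $p=2$. These weights do not involve the labels. With one point per agent, a selected agent is fitted exactly and the others are ignored, so nobody can gain by lying.

Now let $X_1=I_2$ and $X_2=(1,1)$, with $y_1=(0,0)$ and $y_2=2$. The three pairs of points are equally likely, and they give the models $(0,0)$, $(0,2)$ and $(2,0)$. The expected loss of agent 1 is $8/3$. By reporting $(1,1)$ she obtains the model $(1,1)$ and loss $2$. She gains because the label of a selected point moves the prediction at her other point.

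\medskip
\noindent\textbf{Weighted Average:} We keep the plan of averaging over subsets with weights that ignore the labels, and we make each term of the average truthful. One way is to let a selected agent contribute a linear combination of her points, chosen to maximize the determinant. She can then move her predictions only in directions orthogonal to her residual. The determinant weights of \cite{dan} still apply, and this proves the upper bound in Theorem \ref{thm:informal}. However, the combinations change from subset to subset. We lose the cancellation at $p=2$ on which the Riesz--Thorin step of \cite{dan} rests, and the optimal constant needs a second construction.

\medskip
\noindent\textbf{Variance as a Payment:} Expected squared losses depend only on the mean and covariance of the model. For points in general position, volume sampling has mean $\beta^*$ and covariance $\OPT\cdot I$. So each agent bears a variance proportional to the optimal total loss, which acts like a Groves payment \cite{groves}. Its size is exactly right for an agent with one point and too large for an agent who cares about several directions. This observation is only motivation, but it suggests the form of Algorithm \ref{alg:main}: reweight the data by matrices $W_i$ and reshape the covariance by a matrix $C$.

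Noise has served as a penalty in collaborative estimation \cite{czk,dorner}, where different agents can be sent different outputs. Here all agents share one model, so a single $C$ must charge every selected agent correctly. We obtain $C$ and a subset of agents from a semidefinite program, and the $W_i$ by maximizing a determinant over that subset. The optimality conditions of the two programs together are the conditions for truthfulness.

\medskip
\noindent\textbf{Lower Bounds:} As in the hard instance of \cite{dan}, we use $k+1$ vectors with one linear dependency whose coefficients are all equal. The optimum spreads a discrepancy evenly over the $k+1$ agents. A truthful mechanism must, on some profile, do about as badly as if it gave the whole discrepancy to one of them.

\section{Analysis of Approximation Ratio}

This section proves Theorem \ref{thm:upper}. We begin with the objects over which we average.

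\begin{definition}\label{def:scheme}
A \emph{scheme} consists of positive semidefinite matrices $W_i\in\R^{m_i\times m_i}$, $i\in[n]$, and $C\in\R^{k\times k}$ with the following properties, where $B=\sum_iX_i^TW_iX_i$ and $G_i=X_iB^{-1}X_i^T$:
\begin{itemize}
\item[(a)] $B\succeq I$ and $\tr C\le1$;
\item[(b)] $G_iW_i=\tr(A_iC)\,W_i$ for every $i$;
\item[(c)] the column space of $W_i$ lies in that of $X_i$, and at most $k(k+1)/2$ of the $W_i$ are nonzero.
\end{itemize}
\end{definition}

Two lemmas are needed. Lemma \ref{lem:single} analyzes one fixed scheme, and Lemma \ref{lem:average}, which carries most of the work, supplies the weighted average.

\begin{lemma}\label{lem:single}
For any fixed scheme, steps 3 and 4 of Algorithm \ref{alg:main} are truthful in expectation, and truthful reports give
\[
\E L(\widehat\beta)\le\OPT+\sum_{i=1}^n\tr(W_i)\big(L_i(\beta^*)-\OPT_i\big).
\]
\end{lemma}

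\begin{lemma}\label{lem:average}
There is a probability distribution on at most $n+1$ schemes, depending only on the features, such that $\E\tr W_i\le k$ for every $i$.
\end{lemma}

The theorem follows at once from these lemmas.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The scheme is drawn independently of the reports, and each scheme is truthful in expectation by Lemma \ref{lem:single}. Hence so is the algorithm. The numbers $L_i(\beta^*)-\OPT_i$ are nonnegative, so averaging the bound of Lemma \ref{lem:single} and applying Lemma \ref{lem:average} gives
\[
\E L(\widehat\beta)\le\OPT+k\sum_i\big(L_i(\beta^*)-\OPT_i\big)=\OPT+k\Big(\OPT-\sum_i\OPT_i\Big).
\]
The report of an agent with $W_i=0$ is not used, and (c) bounds the number of other agents.
\end{proof}

It remains to prove the lemmas. The first is a direct computation.

\begin{proof}[Proof of Lemma \ref{lem:single}]
For reports $z$, let $v(z)=\sum_jX_j^TW_jz_j$. Then
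\[
\bar\beta(z)=B^{-1}v(z),\qquad \Phi(z)=\sum_jz_j^TW_jz_j-v(z)^TB^{-1}v(z).
\]
Fix an agent $i$ and put $t=\tr(A_iC)\ge0$. Her expected loss is $\|y_i-X_i\bar\beta(z)\|^2+t\,\Phi(z)$.

Fix arbitrary reports of the others, and let $r=y_i-X_i\bar\beta$ be her residual when she reports $y_i$. Suppose that she reports $y_i+h$ instead. By (b), $X_i\bar\beta$ increases by $G_iW_ih=tW_ih$, and $\Phi$ increases by
\[
2h^TW_ir+h^TW_ih-h^TW_iG_iW_ih=2h^TW_ir+h^TW_ih-t\|W_ih\|^2 .
\]
Her expected loss therefore increases by
\[
\|r-tW_ih\|^2-\|r\|^2+t\big(2h^TW_ir+h^TW_ih-t\|W_ih\|^2\big)=t\,h^TW_ih\ \ge\ 0 .
\]
This proves truthfulness.

Now let all reports be truthful, and put $\Delta_i=y_i-X_i\beta^*$. The objective of step 3 equals $\Phi+(\beta-\bar\beta)^TB(\beta-\bar\beta)$. Using \eqref{eq:pyth} and (a), and then evaluating this objective at $\beta^*$, we get
\begin{align*}
\E L(\widehat\beta)-\OPT&=\|\bar\beta-\beta^*\|^2+\Phi\tr C\\
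&\le(\beta^*-\bar\beta)^TB(\beta^*-\bar\beta)+\Phi=\sum_i\Delta_i^TW_i\Delta_i .
\end{align*}
Let $\Pi_i$ be the orthogonal projection onto the column space of $X_i$. By (c), $\Delta_i^TW_i\Delta_i\le\tr(W_i)\|\Pi_i\Delta_i\|^2$. Finally, $(I-\Pi_i)\Delta_i=(I-\Pi_i)y_i$ has squared norm $\OPT_i$, so $\|\Pi_i\Delta_i\|^2=L_i(\beta^*)-\OPT_i$.
\end{proof}

A single scheme may give some agents a very large $\tr W_i$. The key step towards Lemma \ref{lem:average} is that any one prescribed average of these traces can be made equal to $k$.

\begin{lemma}\label{lem:det}
Let $b_1,\dots,b_n>0$ with $\sum_ib_i=1$. There is a scheme with $\sum_ib_i\tr W_i=k$.
\end{lemma}

The second step below is the classical argument behind John's ellipsoid and the Kiefer--Wolfowitz theorem \cite{john,kw}, applied to blocks of rows.

\begin{proof}
\textbf{Step 1: the covariance and the subset.} Consider the dual pair of semidefinite programs
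\begin{equation}\label{eq:sdp}
\begin{gathered}
\max\big\{\tr C:\ C\succeq0,\ \tr(A_iC)\le b_i\text{ for all }i\big\},\\
\min\Big\{\sum_is_ib_i:\ s\ge0,\ \sum_is_iA_i\succeq I\Big\}.
\end{gathered}
\end{equation}
Both are strictly feasible: take $C$ to be a small multiple of $I$, and all $s_i=2$. By semidefinite duality \cite{vb}, both optima are attained and their values agree. Let $C$ and $s$ be optimal. Since $s=(1,\dots,1)$ is feasible,
\begin{equation}\label{eq:value}
\tr C=\sum_is_ib_i\le1 .
\end{equation}
Let $R=\{i:s_i>0\}$. The chain $\tr C\le\sum_is_i\tr(A_iC)\le\sum_is_ib_i$ holds with equality, so
\begin{equation}\label{eq:tight}
\tr(A_iC)=b_i\qquad\text{for all }i\in R .
\end{equation}

\textbf{Step 2: the weights.} Set $W_i=0$ for $i\notin R$, and choose the other $W_i$ to solve
\begin{equation}\label{eq:maxdet}
\max\Big\{\det\Big(\sum_{i\in R}X_i^TW_iX_i\Big):\ W_i\succeq0,\ \sum_{i\in R}b_i\tr W_i=k\Big\}.
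\end{equation}
The feasible set is compact. The maximum is positive because $\sum_{i\in R}A_i\succ0$, so $B$ is invertible. For $i\in R$ and a unit vector $u\in\R^{m_i}$, the matrix $B'=(k/b_i)X_i^Tuu^TX_i$ comes from a feasible point. Optimality gives
\[
0\ge\frac{d}{d\theta}\log\det\big((1-\theta)B+\theta B'\big)\Big|_{\theta=0}=\frac{k}{b_i}\,u^TG_iu-k .
\]
Hence $G_i\preceq b_iI$ for all $i\in R$. On the other hand,
\[
\sum_{i\in R}\tr\big((b_iI-G_i)W_i\big)=k-\tr(B^{-1}B)=0 .
\]
The product of two positive semidefinite matrices has nonnegative trace, and the trace is zero only if the product is zero. Therefore
\begin{equation}\label{eq:contact}
G_iW_i=b_iW_i\qquad\text{for all }i\in R .
\end{equation}

\textbf{Step 3: checking Definition \ref{def:scheme}.} Property (b) follows from \eqref{eq:tight} and \eqref{eq:contact} for $i\in R$, and is trivial for $i\notin R$.

The matrices $G_i$ and $B^{-1/2}A_iB^{-1/2}$ have the same nonzero eigenvalues. So $A_i\preceq b_iB$ for $i\in R$, and \eqref{eq:value} gives
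\[
I\preceq\sum_{i\in R}s_iA_i\preceq\Big(\sum_{i\in R}s_ib_i\Big)B\preceq B .
\]
Together with \eqref{eq:value}, this is (a).

By \eqref{eq:contact}, the column space of $W_i$ lies in that of $G_i$, and hence in that of $X_i$. Symmetric $k\times k$ matrices form a space of dimension $k(k+1)/2$. By Carath\'eodory's theorem for cones, we can multiply the $W_i$ by nonnegative scalars, at most $k(k+1)/2$ of them nonzero, without changing $B$. This gives (c) and preserves (a), (b) and \eqref{eq:contact}. By \eqref{eq:contact} we still have $\sum_ib_i\tr W_i=\sum_i\tr(G_iW_i)=k$.
\end{proof}

We pass from one average to all coordinates by the multiplicative weights method \cite{ahk}.

\begin{proof}[Proof of Lemma \ref{lem:average}]
Fix $0<\delta\le1/2$, and let $\lambda=\delta^2/n$ and $T=\lceil n\ln(2n)/\delta^3\rceil$. Start with $w_i=1$ for all $i$. In each of $T$ rounds, put $q_i=w_i/\sum_jw_j$ and apply Lemma \ref{lem:det} with $b_i=(1-\delta)q_i+\delta/n$. Let $\ell_i=\tr(W_i)/k$ for the resulting scheme, and multiply $w_i$ by $e^{\lambda\ell_i}$.

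Since $\sum_ib_i\ell_i=1$, we have $0\le\lambda\ell_i\le\delta$ and $\sum_iq_i\ell_i\le1/(1-\delta)$. For $0\le x\le\delta$ we have $e^x\le1+(1+\delta)x$. Thus one round multiplies $\sum_iw_i$ by
\[
\sum_iq_ie^{\lambda\ell_i}\le\exp\Big(\lambda\,\frac{1+\delta}{1-\delta}\Big).
\]
Let $\bar\ell_i$ be the average of $\ell_i$ over the rounds. At the end $w_i=e^{\lambda T\bar\ell_i}$, and $w_i\le\sum_jw_j$ gives
\[
\bar\ell_i\le\frac{1+\delta}{1-\delta}+\frac{\ln n}{\lambda T}\le1+5\delta .
\]
The uniform distribution on the $T$ schemes therefore has $\E\tr W_i\le(1+5\delta)k$ for every $i$.

It remains to remove $\delta$. By Carath\'eodory's theorem in $\R^n$, the same expectations are attained by $n+1$ schemes with some probabilities $\pi_1,\dots,\pi_{n+1}$. Let $\delta\to0$ along a sequence on which these probabilities converge. If $\pi_a$ has a positive limit, then the traces of the $W_i$ in the $a$-th scheme stay bounded, as does $\tr C$. Along a subsequence all such schemes converge. Their limits satisfy Definition \ref{def:scheme}, because inversion is continuous on $\{B\succeq I\}$ and all the conditions are closed. Discard the schemes with $\pi_a\to0$, whose contributions to $\E\tr W_i$ are nonnegative. The remaining limiting probabilities sum to $1$ and give $\E\tr W_i\le k$.
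\end{proof}

\noindent\textbf{Remark.} Without the last limit, the proof constructs a truthful mechanism with ratio $1+(1+5\delta)k$ from $T$ exact solutions of \eqref{eq:sdp} and of the logarithmic form of \eqref{eq:maxdet}. These are convex programs, and they are solved before any label is read. We do not analyze rounding errors.

\section{Lower Bounds}\label{sec:lower}

Here we prove Theorem \ref{thm:lower}. Let $n=k+1$, and give agent $i$ the single point $x_i$, where
\begin{equation}\label{eq:instance}
x_i=\mathbf e_i\quad(i\le k),\qquad x_n=-(\mathbf e_1+\dots+\mathbf e_k).
\end{equation}
The possible prediction vectors are exactly those with sum zero. If the labels have sum $t$, the residuals $r_i=y_i-x_i^T\widehat\beta$ also have sum $t$, and $\OPT=t^2/n$. We add up the truthfulness constraints over a large grid of profiles.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Consider a mechanism that is truthful in expectation and has finite ratio $\alpha$. Write $\E_y$ for expectation when the labels are $y$ and are reported truthfully. An agent with label $y_i-1$ does not gain by reporting $y_i$, so
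\begin{equation}\label{eq:ic}
\E_{y-\mathbf e_i}\,r_i^2\le\E_y(r_i-1)^2 .
\end{equation}
For integers $N\ge1$ and $t\ge0$, define
\[
Y_t=\Big\{y\in\mathbb Z^n:\ y_i\ge-N\text{ for all }i,\ \sum_iy_i=t\Big\},\qquad S_t=\sum_{y\in Y_t}\E_y\|r\|^2 .
\]
Adding $\mathbf e_i$ maps $Y_{t-1}$ injectively into $Y_t$. Summing \eqref{eq:ic} over the image and over $i$ gives
\[
S_{t-1}\le\sum_{y\in Y_t}\sum_{i=1}^n\E_y(r_i-1)^2=S_t-(2t-n)|Y_t| .
\]
Since $S_0\ge0$, for every integer $T\ge1$ we obtain
\[
\sum_{t=1}^T(2t-n)|Y_t|\le S_T\le\alpha\,\frac{T^2}{n}\,|Y_T| .
\]
Here $|Y_t|=\binom{nN+t+n-1}{n-1}$, so $|Y_t|/|Y_T|\to1$ as $N\to\infty$. It follows that $T(T+1-n)\le\alpha T^2/n$. Letting $T\to\infty$ gives $\alpha\ge n=k+1$.
\end{proof}

The bound also holds when one of the $k$ parameters is an intercept. Give agent $n$ instead $k^2$ copies of the point $(1/k,\dots,1/k)$, each with label $-y_n/k$. Her loss is unchanged. Every point now has coordinate sum $1$, so the constant functions are among the models.

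\section{Analysis of Noise-Free Mechanisms}

We now extend the determinant weights of \cite{dan} to agents with several points. For a tuple $J=(j_1,\dots,j_k)\in[n]^k$, in which an agent may appear more than once, define
\begin{equation}\label{eq:D}
D_J=\max\big\{|\det(X_{j_1}^Tu_1,\dots,X_{j_k}^Tu_k)|:\ u_t\in\R^{m_{j_t}},\ \|u_t\|=1\big\}.
\end{equation}
Some $D_J$ is positive, because the points span $\R^k$. With one point per agent, $D_J=|\det X_J|$.

\begin{algorithm}[t]
\caption{A universally strategyproof $(k+1)$-approximation for $\Err_p$.}
\label{alg:committee}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Features $X_1,\dots,X_n$, reports $z_1,\dots,z_n$, and $p\in[1,\infty]$.
\STATE Draw $J\in[n]^k$ with probability proportional to $D_J^p$. If $p=\infty$, take a fixed $J$ maximizing $D_J$.
\STATE Let $u_1,\dots,u_k$ attain \eqref{eq:D}, breaking ties without using the reports.
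\RETURN the unique $\beta_J$ with $u_t^T(X_{j_t}\beta_J-z_{j_t})=0$ for $t=1,\dots,k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:committee}
Algorithm \ref{alg:committee} is universally strategyproof. For $p<\infty$ it satisfies
\[
\big(\E\,\Err_p(\beta_J)^p\big)^{1/p}\le(k+1)\min_\beta\Err_p(\beta),
\]
and for $p=\infty$ it satisfies $\Err_\infty(\beta_J)\le(k+1)\min_\beta\Err_\infty(\beta)$.
\end{theorem}

Truthfulness comes from the extremal argument in Auerbach's lemma \cite{taylor}. We make no claim about the time needed to compute the $D_J$.

\begin{proof}
Fix $J$ with $D_J>0$. Let $d_1,\dots,d_k$ be the basis dual to the vectors $X_{j_t}^Tu_t$, so that $\beta_J=\sum_td_t\,u_t^Tz_{j_t}$. Let $J[t\to i]$ be $J$ with its $t$-th entry replaced by $i$. By Cramer's rule, replacing the $t$-th column in \eqref{eq:D} by $X_i^Tu$ multiplies the determinant by $u^TX_id_t$. Maximizing over unit vectors $u$ gives
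\begin{equation}\label{eq:cramer}
D_J\,\|X_id_t\|\le D_{J[t\to i]} .
\end{equation}

Taking $i=j_t$ shows that $\|X_{j_t}d_t\|\le1$. Since $u_t^TX_{j_t}d_t=1$, we must have $X_{j_t}d_t=u_t$. By changing her report, agent $i$ can therefore move $X_i\beta_J$ only by a vector in the span of $\{u_t:j_t=i\}$. When she is truthful, her residual is orthogonal to this span, whatever the others report. So no lie reduces her loss.

For the ratio, let $\beta^\circ$ minimize $\Err_p$, and put $\Delta_i=y_i-X_i\beta^\circ$ and $\varepsilon_i=\|\Delta_i\|$. With truthful reports, $\beta_J-\beta^\circ=\sum_td_t\,u_t^T\Delta_{j_t}$. The triangle inequality and \eqref{eq:cramer} give
\begin{equation}\label{eq:laplace}
D_J\,\|y_i-X_i\beta_J\|\le\varepsilon_iD_J+\sum_{t=1}^k\varepsilon_{j_t}D_{J[t\to i]} .
\end{equation}
If $p=\infty$, then $D_{J[t\to i]}\le D_J$ and the claim follows. If $p<\infty$, regard both sides as functions of $(i,J)\in[n]^{k+1}$, with the left side equal to $0$ when $D_J=0$. The $k+1$ terms on the right differ only by a permutation of the indices, so each has $\ell_p$ norm $\|\varepsilon\|_p\|D\|_p$. Minkowski's inequality yields
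\[
\Big(\sum_JD_J^p\,\Err_p(\beta_J)^p\Big)^{1/p}\le(k+1)\,\|\varepsilon\|_p\Big(\sum_JD_J^p\Big)^{1/p},
\]
which is the required bound.
\end{proof}

Finally, we show that Algorithm \ref{alg:committee} is an optimal deterministic mechanism for $p=\infty$. The proof moves agents to the chosen outcome, as in the lower bounds for facility location in \cite{pt,fsy}, which cover $k=1$. We perturb \eqref{eq:instance} so that such a move cannot change the outcome.

\begin{theorem}\label{thm:det}
Fix $k$ and $p\in[1,\infty]$. If for all features there is a deterministic strategyproof $\alpha$-approximation for $\Err_p$, then $\alpha\ge(k+1)^{1-1/p}$.
\end{theorem}

\begin{proof}
Let $n=k+1$ and $\delta>0$. With $x_i$ as in \eqref{eq:instance}, take
\[
X_i=\begin{pmatrix}x_i^T\\ \delta I_k\end{pmatrix},\qquad y_i=\begin{pmatrix}1\\ 0\end{pmatrix}.
\]
Let $\gamma$ be the output of the mechanism, and put $\rho_i=1-x_i^T\gamma$. Since $\Err_p(0)\le n$, we have $|\rho_i|\le\alpha n$ for all $i$. Hence $\|\gamma\|\le K:=\sqrt k\,(1+\alpha n)$, a bound independent of $\delta$. Since $\sum_i\rho_i=n$, some agent $j$ has $\rho_j\ge1$.

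For each $i\ne j$ in turn, replace $y_i$ by $X_i\gamma$. With her new labels, agent $i$ could obtain loss zero by reporting her old ones, so her truthful loss must be zero. As $X_i$ has full column rank, the output is still $\gamma$. On the final profile, the mechanism thus has error $\Err_p(\gamma)\ge\rho_j$.

Choose $v$ with $x_i^Tv=-\rho_j/n$ for all $i\ne j$. Then $x_j^Tv=k\rho_j/n$ and $\|v\|\le\sqrt k\,\rho_j$. Under the model $\gamma+v$, every agent has residual $\rho_j/n$ at her first point. Her other residuals have norm $\delta\|v\|$ or $\delta\|\gamma+v\|$, which is at most $\delta(K+\sqrt k)\rho_j$. The approximation guarantee therefore gives
\[
\rho_j\le\alpha\,\Err_p(\gamma+v)\le\alpha\,n^{1/p}\Big(\frac1n+\delta(K+\sqrt k)\Big)\rho_j .
\]
Letting $\delta\to0$ shows that $\alpha\ge n^{1-1/p}$.
\end{proof}

\end{document}
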